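# ONE UPDATE AT A TIME: A SHORT PROOF OF THE GENERALIZATION BOUND FOR PLASTICITY-ANCHORED INITIALIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Plasticity-Anchored Initialization (PAI) is a continual learning method that starts each task between the latest solution and the average of all past solutions. Its main guarantee is a generalization bound for smooth nonconvex losses that never exceeds the corresponding bound for sequential SGD. The existing proof conditions on a replaced example being missed during a burn-in period, and then solves recursions for conditional expectations. We give a proof with no burn-in event and no conditional recursion. A single deterministic lemma bounds the effect of changing the example read by *one update*. These effects add, and each can be capped separately at the range of the loss. The theorem follows with its original assumptions and constants, together with task-wise uniform stability and the comparison with sequential SGD. The same proof gives the generalization bound for every data-independent sampling order.

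## 1 INTRODUCTION

In continual learning, a training example affects its own task and, through the inherited parameters, every later task. Anonymous (2026) quantifies this effect for PAI. For $T$ tasks with $n$ examples and $K$ updates each, Theorem 4.7 of that paper states that

$$
|\mathcal E_{\rm gen}|\le \frac1T\sum_{\tau=1}^T\ \min_{0\le k\le K}\Big\{\frac{Uk}{n}+L_G\,d_\tau(k)\,\nu_{T+1}^{(\beta;\tau)}\Big\}. \tag{1}
$$

Here $U$ and $L_G$ bound the loss and its gradient on a region containing the output, $d_\tau$ measures perturbations within task $\tau$, and $\nu$ measures their later growth. The theorem adds that the right side is at most its counterpart for sequential SGD (CL-SGD), with equality when the anchoring weight $\beta$ is zero.

The original proof follows Hardt et al. (2016). For each $k$, it splits the probability space according to whether a replaced example is drawn in the first $k$ updates of its task. It then tracks the distance between two runs under a conditional law. The minimum in (1) appears to call for this construction, which raises a question:

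*Is a burn-in argument needed to obtain a burn-in bound?*

It is not. We give each update a deterministic cost: the smaller of $U$ and a Lipschitz estimate of that update's influence on the final loss. Replacing an example changes the loss by at most the total cost of the updates that read it. Each update reads one example, so averaging over examples counts each cost once. Bounding the first $k$ costs by $U$ and the others by their Lipschitz estimates gives (1).

Our **main contributions** are the following:

- We prove (1), the comparison with CL-SGD, and task-wise uniform stability from one deterministic lemma. The proof invokes no earlier stability result.
- We show that the generalization bound needs neither independent nor uniform sampling indices.

## 2 RELATED WORK

**Stability of Nonconvex SGD.** The resampling identity that links stability to generalization is classical (Bousquet & Elisseeff, 2002; Shalev-Shwartz et al., 2010). Hardt et al. (2016) combine it with the $(1+L\eta)$-expansiveness of a gradient step and with the burn-in argument described above. Kuzborskij & Lampert (2018) and Zhang et al. (2021) refine this analysis and also use the first time the replaced example is drawn. We keep the identity and the expansiveness estimate, and remove the burn-in argument.

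**Fixed Sampling Orders.** Feldman & Vondrák (2019) bound stability for a fixed batch sequence in the convex case. Wang et al. (2022) and Nikolakakis et al. (2023) sum over the replaced index, using the fact that each update reads a fixed number of examples. We borrow this counting step. Nikolakakis et al. are closest in method. Their nonconvex bound does not use a bounded loss and corresponds to the term $k=0$ of (1) for a single task. Sensitivity to one sampled index is the hyperparameter stability of Elisseeff et al. (2005) and London (2017), who bounds it for strongly convex SGD and uses it for concentration. Changing coordinates one at a time is the standard hybrid argument. Our addition is to cap each update separately, which recovers all the terms of the minimum in (1) at once.

**Stability in Continual Learning.** Zheng et al. (2026) bound the cross-task stability of sequential SGD for globally Lipschitz losses. PAI, its assumptions, and the bound (1) are due to Anonymous (2026). So are the induction over the two anchors and the comparison of propagation factors, both of which we reprove.

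## 3 METHODOLOGY

**Problem Setup.** Task $t\in[T]$ has a distribution $\mathcal D_t$ and examples $\xi_{t,1},\dots,\xi_{t,n}\sim\mathcal D_t$. All examples are independent. Let $\mathcal Z_t=\operatorname{supp}\mathcal D_t$ and $\mathcal Z=\bigcup_t\mathcal Z_t$, and call a dataset *admissible* if every $\xi_{t,j}$ lies in $\mathcal Z_t$. With $F_t(w)=\mathbb E_{\xi\sim\mathcal D_t}\ell(w;\xi)$, the expected generalization gap of an output $W\in\mathbb R^d$ is

$$
\mathcal E_{\rm gen}=\frac1{Tn}\sum_{t=1}^T\sum_{j=1}^n\mathbb E\big[F_t(W)-\ell(W;\xi_{t,j})\big].
$$

Losses and outputs are assumed measurable.

### 3.1 The Algorithm

Fix $\beta\in[0,1]$ and deterministic learning rates $\eta_{t,k}\ge0$. From $x^1=z^1=w_0$, PAI computes, for $t=1,\dots,T$,

$$
\begin{aligned}
y_0^t&=(1-\beta)z^t+\beta x^t,\\
y_k^t&=y_{k-1}^t-\eta_{t,k}\nabla\ell(y_{k-1}^t;s_{t,k}),\qquad k\in[K],\\
z^{t+1}&=y_K^t,\qquad x^{t+1}=\big(1-\tfrac1t\big)x^t+\tfrac1t z^{t+1},
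\end{aligned}\tag{2}
$$

and returns $W=z^{T+1}$. CL-SGD is the case $\beta=0$.

Update $(t,k)$ reads the example $s_{t,k}=\xi_{t,j_{t,k}}$, where $j_{t,k}\in[n]$. We require only that the seed $\omega=(w_0,(j_{t,k}))$ be independent of the data. Anonymous (2026) additionally takes the indices to be independent and uniform.

### 3.2 From Datasets to Streams

A *stream* is any array $s=(s_{t,k})$ with $s_{t,k}\in\mathcal Z_t$. For fixed $w_0$, recursion (2) defines an output $W(s)$ for every stream. In a stream we can alter one reading of an example and leave its other readings intact. The two runs then separate at a single update and apply identical maps afterwards.

## 4 THEORETICAL ANALYSIS

We use the three assumptions of Anonymous (2026).

**Assumption 4.1 (Smoothness).** *For some $L>0$ and every $\xi\in\mathcal Z$, the gradient $\nabla\ell(\cdot;\xi)$ is $L$-Lipschitz on $\mathbb R^d$.*

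**Assumption 4.2 (Terminal region).** *There are a deterministic convex set $\mathcal C_T$ and constants $L_G\ge0$, $U>0$, common to all $\beta$, with two properties. On each admissible dataset, $W\in\mathcal C_T$ almost surely. On $\mathcal C_T\times\mathcal Z$, we have $\|\nabla\ell\|\le L_G$ and $0\le\ell\le U$.*

**Assumption 4.3 (Gradient discrepancy).** *There are constants $\sigma_t\ge0$ such that $\|\nabla\ell(w;\xi)-\nabla\ell(w;\xi')\|\le2\sigma_t$ for all $w\in\mathbb R^d$ and $\xi,\xi'\in\mathcal Z_t$.*

**Setup.** The quantities in (1) are defined as follows, with empty products equal to one. Let

$$
A_u=\prod_{i=1}^K(1+L\eta_{u,i}),\qquad
d_\tau(k)=\frac{2\sigma_\tau}{nL}\Big[\prod_{i=k+1}^K(1+L\eta_{\tau,i})-1\Big].
$$

For fixed $\tau$ and $\beta$, start from $\nu_{\tau+1}=1$ and $\rho_{\tau+1}=1/\tau$. For $u=\tau+1,\dots,T$, set

$$
\nu_{u+1}=A_u\big((1-\beta)\nu_u+\beta\rho_u\big),\qquad
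\rho_{u+1}=\big(1-\tfrac1u\big)\rho_u+\tfrac1u\nu_{u+1}. \tag{3}
$$

Substituting the first equation into the second gives the form used by Anonymous (2026). We write $N_\tau$ for the final value $\nu_{T+1}=\nu_{T+1}^{(\beta;\tau)}$. The task-wise bounds of that paper are

$$
B_\tau^{\rm PAI}=\min_{0\le k\le K}\Big\{\frac{Uk}n+L_Gd_\tau(k)N_\tau\Big\},\qquad
B_\tau^{\rm SGD}=\min_{0\le k\le K}\Big\{\frac{Uk}n+L_Gd_\tau(k)\prod_{u=\tau+1}^TA_u\Big\},
$$

where $k$ ranges over integers. The next lemma is our only estimate on the training dynamics.

**Lemma 4.4 (Influence of one update).** *Under Assumptions 4.1 and 4.3, fix $w_0$ and let the streams $s,s'$ agree outside position $(\tau,k)$. Then $\|W(s)-W(s')\|\le N_\tau\delta_{\tau,k}$, where*

$$
\delta_{\tau,k}:=2\sigma_\tau\eta_{\tau,k}\prod_{i=k+1}^K(1+L\eta_{\tau,i})=n\big(d_\tau(k-1)-d_\tau(k)\big). \tag{4}
$$

Define the cost of an update and the normalized cost of a task by

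$$
c_{\tau,k}=\min\{U,\ L_GN_\tau\delta_{\tau,k}\},\qquad \varepsilon_\tau=\frac1n\sum_{k=1}^Kc_{\tau,k}.
$$

**Theorem 4.5 (Stability and generalization of PAI).** *Under Assumptions 4.1–4.3, the following hold for every $\beta\in[0,1]$.*

*(a) Suppose each index $j_{\tau,k}$ is uniform on $[n]$. If $W,\widetilde W$ are computed with the same seed from admissible datasets that differ in one example of task $\tau$, then*

$$
\sup_{\xi\in\mathcal Z}\mathbb E_\omega\big|\ell(W;\xi)-\ell(\widetilde W;\xi)\big|\le\varepsilon_\tau .
$$

*(b) For any law of the indices, $|\mathcal E_{\rm gen}|\le\frac1T\sum_{\tau=1}^T\varepsilon_\tau$.*

*(c) For every $\tau$, $\varepsilon_\tau\le B_\tau^{\rm PAI}\le B_\tau^{\rm SGD}$. The second inequality is an equality when $\beta=0$.*

Parts (b) and (c) give Theorem 4.7 of Anonymous (2026) in full, and at $\beta=0$ they give its Theorem 4.6. Parts (a) and (c) give its task-wise uniform-stability bounds. Appendix A contains the complete proofs.

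**Why the proof is simpler.** The original argument applies the cap $U$ on an event, so every later distance estimate is made conditionally on the complement of that event. We apply the cap through the inequality

$$
\min\{U,a+b\}\le\min\{U,a\}+\min\{U,b\},\qquad a,b\ge0, \tag{5}
$$

which involves no probability. The table lists the steps that disappear.

| Step in Anonymous (2026) | Replacement |
|---|---|
| Define a burn-in event for each $k$, bound its probability, and split the expected loss (Lemmas A.8, B.1) | Inequality (5) |
| Show that later indices stay uniform after conditioning (Theorem A.11, Lemma B.2) | Not needed |
| Bound a step in which both the iterates and the examples differ (Lemmas A.10, B.2) | No such step occurs |
| Solve an inhomogeneous recursion for conditional means (Theorem A.11, Lemma B.2) | The product (4), which telescopes |

## 5 CONCLUSION

The generalization bound for PAI follows from the influence of a single update, the triangle inequality, and the subadditivity of a cap. The minimum over burn-in lengths is a way of bounding a sum of capped costs. This view keeps every constant and removes the need for independent uniform sampling.

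## A GENERALIZATION ANALYSIS FOR PAI AND SEQUENTIAL SGD

### A.1 Influence of one update

*Proof of Lemma 4.4.* Write $\delta=\delta_{\tau,k}$, and let $\Delta$ denote the difference between the two runs. They coincide before update $(\tau,k)$, so $\Delta x^\tau=0$ and, by Assumption 4.3, $\|\Delta y_k^\tau\|\le2\sigma_\tau\eta_{\tau,k}$. Every later update $(u,i)$ applies the same map to both runs, and that map is $(1+L\eta_{u,i})$-Lipschitz by Assumption 4.1. Hence $\|\Delta z^{\tau+1}\|\le\delta$ and $\|\Delta x^{\tau+1}\|\le\delta/\tau$. This is the case $u=\tau+1$ of

$$
\|\Delta z^u\|\le\delta\nu_u,\qquad\|\Delta x^u\|\le\delta\rho_u .
$$

If these inequalities hold at some $u\le T$, then (2) and (3) give

$$
\begin{aligned}
\|\Delta z^{u+1}\|&\le A_u\|\Delta y_0^u\|\le A_u\big((1-\beta)\delta\nu_u+\beta\delta\rho_u\big)=\delta\nu_{u+1},\\
\|\Delta x^{u+1}\|&\le\big(1-\tfrac1u\big)\delta\rho_u+\tfrac1u\delta\nu_{u+1}=\delta\rho_{u+1}.
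\end{aligned}
$$

The case $u=T+1$ proves the lemma. ∎

### A.2 From one update to generalization

*Proof of Theorem 4.5.* **(a)** Fix a seed and two admissible datasets that differ only in $\xi_{\tau,j}$, with outputs $W,\widetilde W$. Their streams differ only at positions $(\tau,k)$ with $j_{\tau,k}=j$. Change these positions one at a time. Lemma 4.4 and the triangle inequality give

$$
\|W-\widetilde W\|\le\sum_{k:\,j_{\tau,k}=j}N_\tau\delta_{\tau,k}.
$$

For almost every seed, $W$ and $\widetilde W$ lie in the convex set $\mathcal C_T$. There the loss takes values in $[0,U]$ and is $L_G$-Lipschitz, by the mean value theorem. So by (5), simultaneously for all $\xi\in\mathcal Z$,

$$
\big|\ell(W;\xi)-\ell(\widetilde W;\xi)\big|\le\min\{U,L_G\|W-\widetilde W\|\}\le\sum_{k=1}^K\mathbf 1\{j_{\tau,k}=j\}\,c_{\tau,k}. \tag{6}
$$

This holds for any law of the indices. If they are uniform, each indicator has mean $1/n$, which proves (a).

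**(b)** Let $\widetilde W$ be the output after $\xi_{\tau,j}$ is replaced by an independent copy. It has the same law as $W$ and is independent of $\xi_{\tau,j}$, so $\mathbb E\,\ell(\widetilde W;\xi_{\tau,j})=\mathbb E F_\tau(W)$. Take $\xi=\xi_{\tau,j}$ in (6) and integrate over the seed and then the data:

$$
\big|\mathbb E[F_\tau(W)-\ell(W;\xi_{\tau,j})]\big|\le\sum_{k=1}^K\mathbb P(j_{\tau,k}=j)\,c_{\tau,k}.
$$

Since $\sum_j\mathbb P(j_{\tau,k}=j)=1$, averaging over $j$ and $\tau$ proves (b).

**(c)** Fix $k\in\{0,\dots,K\}$. Bound $c_{\tau,i}$ by $U$ for $i\le k$, and by $L_GN_\tau\delta_{\tau,i}$ for $i>k$. By (4) and $d_\tau(K)=0$,

$$
\varepsilon_\tau\le\frac{Uk}n+\frac{L_GN_\tau}n\sum_{i=k+1}^K\delta_{\tau,i}=\frac{Uk}n+L_Gd_\tau(k)N_\tau .
$$

Thus $\varepsilon_\tau\le B_\tau^{\rm PAI}$. A convex combination is at most its largest term and $A_u\ge1$, so (3) gives

$$
\max\{\nu_{u+1},\rho_{u+1}\}\le A_u\max\{\nu_u,\rho_u\}.
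$$

This maximum starts at $1$, so $N_\tau\le\prod_{u=\tau+1}^TA_u$. Equality holds when $\beta=0$, because then $\nu_{u+1}=A_u\nu_u$. As $d_\tau(k)\ge0$, this proves (c). ∎

### A.3 Scope and boundary cases

**Terminal control.** The intermediate streams in part (a) may produce outputs outside $\mathcal C_T$. They enter only through the triangle inequality in $\mathbb R^d$, and the loss is never evaluated at their outputs. Assumption 4.2 is therefore needed only for actual runs under the chosen sampling rule.

**When the two bounds agree.** If the learning rates are nonincreasing within task $\tau$, then so is $\delta_{\tau,k}$. The updates with $c_{\tau,k}=U$ then form an initial segment, and taking $k$ to be its length in part (c) shows that $\varepsilon_\tau=B_\tau^{\rm PAI}$. For other schedules $\varepsilon_\tau$ can be smaller. For example, if $\eta_{\tau,k}=0$ for $k<K$ and $L_GN_\tau\delta_{\tau,K}\ge KU$, then $\varepsilon_\tau=U/n$ and $B_\tau^{\rm PAI}=KU/n$.

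**What is compared.** Like the original theorem, part (c) compares upper bounds. It makes no claim about which algorithm has the smaller actual generalization gap.
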